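# Rounds versus Samples in Optimal Intervention Design for Nonlinear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that steer a causal system towards a target mean are usually run in a few rounds with many samples each. Zhang, Cammarata, Squires, Sapsis and Uhler developed an active learning method for this task in linear models and suggested extending it with kernels. Here, we determine how efficient such an extension can be. We consider a known graph, unit Gaussian noise, mechanisms of bounded kernel norm, and shift interventions of norm at most $R$. We assume that every nearly optimal shift respects this budget. On a path or complete graph with $L+1$ nodes, with additive Matérn kernels and a sufficiently large polynomial norm bound, the worst-case number $n$ of samples needed in each of $r$ rounds satisfies

$$\log n\sim \frac{L}{2r}\log\Big(1+\frac{R^2}{L}\Big).$$

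If every round repeats a single intervention, as in their protocol, and $R^2\le L\log L$, then $\log n\sim R^2/(2r)$. Both statements hold when the exponent dominates polylogarithmic terms, and the upper bounds extend to all graphs and bounded kernels. Finally, if only the exact optimum is known to respect the budget, and $R^2$ is proportional to the number of nodes, we construct kernels on the complete graph for which no number of rounds improves on the exponent of random interventions.

## 1 Introduction

Finding an intervention that moves a system into a prescribed state is a common goal in biology and engineering. In a genetic screen, for example, one round of experiments can measure a very large number of cells, but the next round takes weeks to prepare. The cost of a design therefore has two parts, the number of rounds and the number of samples per round, and it matters how one can be exchanged for the other.

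Zhang et al. [1] formulated this task as *active learning* of a shift intervention that matches a target mean in a causal model with known graph. Their algorithm selects one intervention of bounded norm, collects $n$ samples from it, updates a posterior, and repeats. Their theory concerns linear mechanisms, and they name kernels as a route to the nonlinear case.

The problem has structure that suggests such an extension could be efficient. Every variable is observed and can be shifted directly, and the optimal shift solves a triangular system of equations. It can thus be found one layer of the graph at a time [2]. This takes as many rounds as the graph has layers, which leaves open what is possible with fewer. In reinforcement learning, few rounds are known to force exponentially many samples [3]. That bound concerns a different model and leaves the constant in the exponent undetermined. We review this and other related work in Supplementary Information D.

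In this work, we prove lower bounds for every acquisition rule and construct policies that attain them, including the constant in the exponent, on paths and complete graphs. The bounds concern Matérn mechanisms of polynomially large norm and targets that are feasible with a margin. For the protocol of [1], up to a logarithmic signal-to-noise ratio per node, the exponent is the largest Kullback–Leibler divergence that an intervention can create, divided by the number of rounds. Pooling different interventions within a round replaces this divergence by the Shannon capacity of the channel from interventions to samples, and no policy does better. We then show that the margin cannot be dropped for general kernels, and conclude with the limitations of the analysis.

## 2 Problem Setup

Let $\mathcal G$ be a known directed acyclic graph (DAG) on $[p]$, with parent sets $\mathrm{pa}(i)$ and proper ancestor sets $\mathrm{an}(i)$. Let $L\ge1$ be the number of edges on a longest directed path, and let $q=\max_i|\mathrm{an}(i)|\ge L$. Under a shift intervention $a\in\mathbb R^p$, a sample $x\sim \mathrm P^a$ is generated by

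$$x_i=f_i(x_{\mathrm{pa}(i)})+z_i,\qquad z=a+\epsilon,\qquad \epsilon\sim\mathcal N(0,I).\tag{1}$$

Each unknown mechanism $f_i$ has norm at most $\beta$ in the separable reproducing kernel Hilbert space of a known measurable kernel with $k_i(x,x)\le1$. In particular $|f_i|\le\beta$, and at a source node $f_i$ is a constant. We do not assume that the observational mean is known.

The feasible set is $\mathcal A=\{a:\|a\|\le R\}$, with the Euclidean norm. The unit ball of [1] with noise variance $\sigma^2$ corresponds to $R=1/\sigma$.

Write $\mu(a)=\mathbb E^a x$ and let $\mu^*$ be the known target mean. The difference $\mu_i(a)-a_i$ depends only on $a_{\mathrm{an}(i)}$, so there is a unique $a^*$ with $\mu(a^*)=\mu^*$.

**Definition 1.** An intervention is *$\gamma$-matching* if $\|\mu(a)-\mu^*\|\le\gamma$. An instance $(f,\mu^*)$ has *margin $\gamma$* if every $\gamma$-matching intervention lies in $\mathcal A$.

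A policy runs for $r$ rounds and may be randomized. In each round, a *pooled* policy chooses $n$ interventions in $\mathcal A$ based on earlier rounds and receives one sample from each. A *replicated* policy must choose the $n$ interventions equal. Algorithm 1 of [1] is a replicated policy, whatever prior and acquisition function it uses.

Let $n_{\rm pool}(r)$ and $n_{\rm rep}(r)$ be the least $n\ge1$ for which a policy of the respective type outputs a $\gamma$-matching intervention with probability at least $2/3$ on every instance with margin $\gamma$.

Throughout, $R\ge4$, $\beta\ge1$ and $0<\gamma\le1/4$. We write

$$C(m,\rho)=\frac m2\log\Big(1+\frac{\rho^2}{m}\Big),\qquad \Lambda=\log\frac{pR\beta}{\gamma},\qquad \Delta(\tau)=\sqrt{\tau\Lambda}+\Lambda,$$

with $C(0,0)=0$. The quantity $C(m,\rho)\le\rho^2/2$ is the capacity of $m$ uses of the Gaussian channel with total energy $\rho^2$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

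## 3 Design of the Sampling Policy

Our policy fixes the coordinates of an estimate $\hat a$ from upstream to downstream. Within a round, it keeps fixing coordinates for as long as the samples still cover the distribution that $\hat a$ would produce. Coverage is measured by a cost on sets of nodes $U$:

$$\mathrm{cost}(a_U)=C(|U|,\|a_U\|)\ \text{ (pooled)},\qquad \mathrm{cost}(a_U)=\tfrac12\|a_U\|^2\ \text{ (replicated)}.$$

**Algorithm 1.** The input is a threshold $\tau$. Set $\eta=\gamma/(10p\beta^2)$ and $u=\log(8/\eta^2)$. Start with $\hat a=0$ and an empty set $S$ of *committed* nodes. At the start of each round, set $U_i=\mathrm{an}(i)\setminus S$, and then do the following.

1. **Sample.** The replicated version uses $\hat a$. The pooled version uses $\hat a+\rho\omega$, drawn independently for each sample. Here $i$ is a uniform node, $\omega$ is a uniform unit vector supported on $U_i$ (zero if $U_i$ is empty), and $\rho$ is a uniform multiple of $e^{-u}$ in $[0,(R^2-\|\hat a\|^2)^{1/2}]$.
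2. **Fit.** For each $i\notin S$, regress $x_i-a_i$ on $x_{\mathrm{pa}(i)}$ using this round's samples, as in Lemma 3. Call the result $\hat f_i$. Committed nodes keep their earlier fits.
3. **Commit.** Visit the nodes outside $S$ in topological order. If all ancestors of $i$ are now committed and $\mathrm{cost}(\hat a_{U_i})\le\tau$, add $i$ to $S$ and choose $\hat a_i$ so that $x_i$ has mean $\mu_i^*$ in the fitted model.

The algorithm returns $\hat a$ once $S=[p]$. It aborts if $\hat a$ leaves $\mathcal A$.

### 3.1 Theoretical Results

Our main result is the lower bound. Let $k_\nu$ be the Matérn kernel on $\mathbb R$ with smoothness $\nu>0$, unit variance and unit length scale. The *additive Matérn kernel* at node $i$ is the average of $k_\nu(x_j,x_j')$ over $j\in\mathrm{pa}(i)$. On a path it is $k_\nu$ itself.

**Theorem 1.** *For every $\nu$ there is a constant $K_\nu$ such that the following holds for every DAG with additive Matérn kernels, every $\beta\ge(pR)^{K_\nu}$ and every $r\ge1$.*

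*(i) With $\tau=C(L,R)/r$,*
$$\log n_{\rm pool}(r)\ge\tau-O(\Delta(\tau)).$$

*(ii) If $R^2\le L\log L$, then with $\tau=R^2/(2r)$,*
$$\log n_{\rm rep}(r)\ge\tau-O\big(\sqrt{\log(2r)}\,\Delta(\tau)\big).$$

Algorithm 1 attains both exponents when $q=L$.

**Theorem 2.** *The following holds for every DAG, all kernels as in Section 2, and every $r\ge1$.*

*(i) With $\tau=C(q,R)/r$, we have $\log n_{\rm pool}(r)\le\tau+O(\Delta(\tau))$.*

*(ii) With $\tau=R^2/(2r)$, we have $\log n_{\rm rep}(r)\le\tau+O(\Delta(\tau))$.*

*(iii) With $\tau=C(q,R)$ and no margin assumption, one round of $e^{\tau+O(\Delta(\tau))}$ random interventions suffices to find, with probability at least $2/3$, an $\hat a\in\mathcal A$ with*
$$\|\mu(\hat a)-\mu^*\|\le\min_{a\in\mathcal A}\|\mu(a)-\mu^*\|+\gamma.$$

If we only know that $a^*\in\mathcal A$, the exponent in part (iii) cannot be improved for general kernels, even by fully sequential sampling.

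**Theorem 3.** *Fix $v>0$ and $0<\varrho<\frac12\log(1+v)$. Let $\mathcal G$ be complete, $R^2=vp$ and $\beta=p^2$. For all large $p$ there are kernels with the following property. Suppose a policy, with any number of rounds, outputs a $\frac14$-matching $\hat a\in\mathcal A$ with probability at least $2/3$ on every instance with $a^*\in\mathcal A$. Then its total sample budget is at least $e^{\varrho p}$.*

The constructions and key lemmas are given in *Methods*, and the proofs in Supplementary Information A–C.

## 4 Applications

### 4.1 Paths and Complete Graphs

Two of the graph families simulated in [1], paths and complete graphs, have $q=L=p-1$. Consider the setting of Theorem 1 with $\beta$ and $1/\gamma$ polynomial in $p$, and let $R^2=vp$ for a fixed signal-to-noise ratio $v$. For $r=o(p/\log^2p)$, Theorems 1 and 2 give

$$\log n_{\rm rep}(r)=(1+o(1))\frac{vp}{2r},\qquad \log n_{\rm pool}(r)=(1+o(1))\frac{p\log(1+v)}{2r}.$$

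Thus no acquisition function in the protocol of [1] has a better worst-case exponent than applying the shifts committed so far. Pooling multiplies the exponent by $\log(1+v)/v$, which is a large gain for strong interventions and a negligible one for weak interventions. Under either protocol, $\Theta(p/\log p)$ rounds are necessary and sufficient for a polynomial sample size.

### 4.2 Comparison with Linear Models

An elementary simulation shows that this trade-off has no counterpart in the linear model $x=(I-B)^{-1}(a+\epsilon)$. Draw $x^{(0)}$ with no intervention, and draw $x^{(j)}$ with a shift of $R$ at node $j$ alone. For every $a\in\mathcal A$,

$$\sum_{j=1}^p\frac{a_j}{R}\,x^{(j)}+\Big(1-\frac{\|a\|^2}{R^2}\Big)^{1/2}x^{(0)}\sim \mathrm P^a.$$

Hence one pooled round of $(p+1)T$ samples reproduces any adaptive policy with $T$ samples. Active learning saves at most a factor $p+1$ in the linear model, whereas it saves a factor $(1+v)^{(1/2-o(1))p}$ in the setting of Section 4.1.

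## 5 Discussion

We determined the exchange rate between rounds and samples for mean matching with Matérn mechanisms on graphs with $q=L$, under a margin assumption. The lower bounds require only one parent per node. They therefore arise from depth, and not from the difficulty of regression in high dimension.

The analysis has several limitations. First, the results are worst-case. The hard mechanisms are smooth, but their amplitude and frequency are polynomially large, and we have not optimized $K_\nu$. Smaller norm bounds may allow faster learning. Second, the pooled bounds need not match when $q>L$, and the replicated lower bound is proved only for $R^2\le L\log L$. Third, the kernels in Theorem 3 are built for the purpose, and we make no such claim for Matérn kernels.

## Methods

### Construction of the Hard Models

The hard model is a sequence of $r$ locks along a path. Each lock hides a block of the optimal intervention, and the next block becomes visible only in samples whose values $z_i$ fit the current one. The fit is recorded by a counter that is passed along the path on a scale larger than any feasible shift. The counter has an almost unbiased sign, so it barely affects the mean.

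**Layout.** If $L<8r$, or if $pR$ is bounded by an absolute constant, then $\tau=O(\Lambda)$ in both parts of Theorem 1 and there is nothing to prove. We therefore assume that $L\ge8r$ and that $M=\lceil pR\rceil$ is large. Set

$$m=\lfloor (L-2)/r\rfloor-1,\qquad H=16M,\qquad h=M^{-10},\qquad \delta=M^{-81}.$$

Then $m\ge L/r-4$ and $L/2\le rm\le L$.

Label a longest path $0\to1\to\dots\to L$. Node 1 is a *gate*. It is followed by $r$ *blocks* $I_1,\dots,I_r$ of $m$ nodes, each followed by another gate. The last gate is followed by a *terminal* node $i_*$. All nodes outside $\{1,\dots,i_*\}$ have mechanism zero, and the target is $\mu^*=0$.

The model is indexed by a *key* $c\in\mathbb R^p$. The key is supported on the blocks and the terminal node, where $c_{i_*}=\xi\in\{\pm1\}$. The model also uses a threshold $\theta$ and a *score* $\ell(y,c)$, both chosen in Supplementary Information A. On $|y|\le3M$, $|c|\le M$, the score is $O(M^2)$ in absolute value and $O(M)$-Lipschitz in $y$.

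**Reading a value.** Let $[x]$ be the multiple of $h$ nearest to $x\in\mathbb R$. Write $[x]=Hw+y$ with $w\in\mathbb Z$ and $-H/2\le y<H/2$. Call $x$

- *readable* if $1\le|w|\le2M^5$ and $|y|\le2M$;
- *flat* if $|x-[x]|\le(1-\delta)h/2$.

A Gaussian variable with unit variance and any mean fails to be flat with probability at most $2\delta$. This holds because its density sums to at most $1/h+1$ over any translate of $h\mathbb Z$.

Fix two smooth functions with values in $[0,1]$. The function $\psi$ is $h$-periodic, equals 1 at flat points, and vanishes near the midpoints of the grid $h\mathbb Z$. The function $\chi$ equals 1 at readable points and vanishes for $|x|\le4M$ and for $|x|\ge M^7$.

**Mechanisms.** For $1\le i\le i_*$, let

$$f_i(x_{i-1})=Hd_i-c_i\,\chi(x_{i-1}),\qquad d_i=\psi(x_{i-1})\,T_{i-1}(x_{i-1}).\tag{2}$$

Here $T_j(x)$ is an integer that depends on $x$ only through $[x]$. We set $T_0(x)=(-1)^{[x]/h}$ if $|[x]|\le M$, and $T_0(x)=0$ otherwise. For $j\ge1$, we set $T_j(x)=0$ unless $x$ is readable. If $x$ is readable, $T_j(x)$ is $\mathrm{sign}(w)$ times the following value.

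| Node $j$ | Value |
|---|---|
| A gate other than the last | $M^5$ |
| A block node other than the last of its block | $\max\{0,\ \lvert w\rvert+\lfloor m\ell(y,c_j)\rfloor\}$ |
| The last node of a block | $\mathbf 1\{\lvert w\rvert+\lfloor m\ell(y,c_j)\rfloor\ge M^5+m\theta\}$ |
| The last gate | $0$ |

Suppose $\|c\|_\infty\le M$. Then $f_i$ is smooth, supported in $[-M^7,M^7]$ and bounded by $M^7$. With standard choices of $\psi$ and $\chi$, its $j$-th derivative is $O_j(M^7(h\delta)^{-j})$.

The space of $k_\nu$ is the Sobolev space of order $\nu+\frac12$, with an equivalent norm [8]. Passing to the additive kernel multiplies the norm by at most $\sqrt p$. Hence $\|f_i\|\le(pR)^{K_\nu}$ for a suitable $K_\nu$.

**Properties.** Call the key *good* if $\|c\|\le R-1$ and every block $I$ satisfies

$$\mathbb P_\epsilon\Big(\sum_{i\in I}\ell(\epsilon_i,c_i)<\theta+2\Big)\le M\delta.\tag{3}$$

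The first lemma shows that matching the target reveals the key.

**Lemma 1.** *If the key is good, every $\frac14$-matching intervention satisfies $\|a-c\|\le\frac12$. In particular, the instance has margin $\frac14$, and every such intervention has $\mathrm{sign}(a_{i_*})=\xi$.*

The second lemma shows that a sample with a low score reveals nothing about later blocks. Smoothing can make $d_i$ non-integer, so we define

$$\zeta_i=z_i+H\big(d_i-\mathrm{round}(d_i)\big),\qquad W_t=\sum_{i\in I_t}\ell(\zeta_i-c_i,c_i).$$

Note that $\zeta_i$ depends only on $z$ and on the keys $c_j$ with $j<i$. Moreover, $\zeta_i=z_i$ if $x_{i-1}$ is flat.

**Lemma 2.** *Suppose $\|c\|_\infty\le M$, $\|z\|_\infty\le2M$ and $W_t<\theta-1$. Then all mechanisms after block $I_t$ evaluate to zero on this sample.*

### Estimation and Coverage

The upper bound combines a regression guarantee under the sampling distribution with a change of measure.

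**Lemma 3.** *Let $X_1,\dots,X_n$ be i.i.d. with law $Q$, where $n\ge3$. Let $Y_s=f(X_s)+\epsilon_s$, with $\|f\|\le\beta$ and independent standard Gaussian noise. Let $\hat f$ be the minimizer of $\sum_s(Y_s-g(X_s))^2+\lambda\|g\|^2$, clipped to $[-\beta,\beta]$, where $\lambda=2\eta^{-2}\log n$ and $0<\eta\le1$. Then*

$$\mathbb E\,Q\big(|\hat f-f|>\eta\big)\le\frac{10\beta^2\log n}{\eta^4n}.$$

**Lemma 4.** *Let $Q$ be the law of $z$ in a round of Algorithm 1 that starts with committed set $S$. Let $a\in\mathcal A$ agree with $\hat a$ on $S$ and satisfy $\mathrm{cost}(a_{U_i})\le\tau$. Then every event $E$ determined by $z_{\mathrm{an}(i)}$ satisfies*

$$\mathrm P^a(E)\le4e^{-u}+2pR\,e^{\tau+4\sqrt{\tau u}+2u}\,Q(E).$$

# Supplementary Information

We write $\varphi_v$ for the density of $\mathcal N(0,vI)$. We use two standard facts about Gaussian shifts. The total variation distance between $\mathcal N(a,I)$ and $\mathcal N(c,I)$ is at most $\|a-c\|/2$. Also, by the Cauchy–Schwarz inequality,

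$$\mathbb P(a+\epsilon\in E)\le e^{\|a-c\|^2/2}\,\mathbb P(c+\epsilon\in E)^{1/2}.\tag{4}$$

## A Proofs for the Lower Bounds

### A.1 Properties of the hard models

*Proof of Lemma 1.* Let $a$ be $\frac14$-matching. We show by induction along the path that

$$|\mathbb E^af_j+c_j|\le M^{-2}.\tag{5}$$

This is trivial outside $\{1,\dots,i_*\}$. We have $a_j-c_j=\mu_j(a)-(\mathbb E^af_j+c_j)$. So on any set of nodes satisfying (5), the restriction of $a-c$ has norm at most $\frac14+M^{-3/2}\le\frac12$. It therefore suffices to prove (5).

Suppose (5) holds for nodes $0,\dots,j$, where $j<i_*$. Let $E_j$ be the event that

- for each $i\le j$, the value $z_i-c_i$ is flat and has absolute value at most $M-1$, and
- each block $I\subseteq\{0,\dots,j\}$ has $\sum_{i\in I}\ell(z_i-c_i,c_i)\ge\theta+2$.

Under $\mathrm P^c$, a union bound and (3) show that $E_j$ fails with probability at most $M^{-78}$. Applying (4) to the coordinates $0,\dots,j$, it fails under $\mathrm P^a$ with probability at most $2M^{-39}$.

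On $E_j$, following (2) along the path shows that for $1\le i\le j$ the value $x_i=Hd_i+z_i-c_i$ is flat and readable, with $w=d_i$. Indeed, within a block $|d_i|$ starts at $M^5$ and changes by $O(M^4)$ in total. The floors lower the total score of a block by at most 1, and rounding to the grid changes it by $O(mMh)\le1$. So every completed block passes its threshold, and the next gate has $|d_i|=1$.

Consequently, on $E_j$,

$$f_{j+1}+c_{j+1}=H\,(-1)^{[z_0]/h}\,D,$$

where $D\in[0,2M^5]$ depends only on $z_1,\dots,z_j$. Moreover, $E_j$ is the intersection of $E_0$ with an event that depends only on $z_1,\dots,z_j$.

The function $g(x)=(-1)^{[x]/h}\mathbf 1\{x\text{ flat}\}$ satisfies $g(x+h)=-g(x)$. The total variation bound therefore gives $|\mathbb E^ag(z_0)|\le h$, and hence $|\mathbb E^a[g(z_0)\mathbf 1_{E_0}]|\le2h$. By independence,

$$|\mathbb E^af_{j+1}+c_{j+1}|\le32M^6\cdot2h+2M^7\cdot2M^{-39}\le M^{-2}.\qquad\square$$

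*Proof of Lemma 2.* Let $j$ be the last node of $I_t$. We first show that $T_j(x_j)=0$. Suppose otherwise, so that $x_j$ is readable.

If $x_{i-1}$ is unreadable for some $i\in I_t$, then $d_i=0$ and $|x_i|\le3M$, so $x_i$ is unreadable too. Hence $x_{i-1}$ and $x_i$ are readable for all $i\in I_t$, and $x_i=Hd_i+z_i-c_i$.

Write $[x_i]=Hw_i+y_i$. Then $H|w_i-d_i|\le5M+h<H/2$, so $w_i=\mathrm{round}(d_i)$. This has two consequences. First, $|y_i-(\zeta_i-c_i)|\le h$. Second, $1\le|w_i|\le|T_{i-1}(x_{i-1})|$, because $T_{i-1}$ is an integer and $0\le\psi\le1$.

Chaining the second inequality through the block gives

$$M^5+m\sum_{i\in I_t}\ell(y_i,c_i)\ \ge\ |w_j|+\lfloor m\ell(y_j,c_j)\rfloor\ \ge\ M^5+m\theta.$$

By the first inequality, $W_t\ge\theta-O(mMh)\ge\theta-1$, a contradiction.

Thus the next gate has mechanism zero, and its value lies in $[-2M,2M]$. On this interval $\chi$ and all $T_i$ with $i\ge1$ vanish. The same then holds at every later node. $\square$

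### A.2 One block per round

Draw the keys of the block nodes independently from a common law, and draw $\xi$ uniformly and independently. Suppose that the key is good with probability at least $0.97$ and that $\theta\le R^2/2$. Consider a policy that succeeds with probability at least $2/3$ on every instance with margin $\gamma$. By Lemma 1 and $\gamma\le\frac14$, this includes every instance with a good key.

Let *truncated model $t$* be obtained by setting all mechanisms after $I_t$ to zero. It depends only on the keys in $I_1,\dots,I_t$. Define an *ideal run* that uses the same noise and internal randomness as the real run, but answers round $t$ with truncated model $t$. In the ideal run, the keys in $I_t$ are independent of the earlier keys and of the interventions and noise of round $t$, taken jointly. The final output is independent of $\xi$.

Let $F$ be the event that some sample in some round $t$ of the ideal run has $\|z\|_\infty>2M$ or $W_t\ge\theta-1$. For given $z$, the value of $W_t$ is the same in the true model and in truncated model $t$. If the key is good and $F$ does not occur, Lemma 2 and induction on $t$ show that the two runs coincide. A successful output reveals $\xi$ by Lemma 1. Therefore $\frac23\cdot0.97\le\frac12+\mathbb P(F)$, which gives

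$$\mathbb P(F)\ge0.14.\tag{6}$$

For each sample, we also have

$$\mathbb P(\|z\|_\infty>2M)\le2pe^{-M^2/2}\le e^{-R^2/2}\le e^{-\theta}.\tag{7}$$

It remains to choose keys and scores for which $W_t\ge\theta-1$ is unlikely.

### A.3 Pooled policies

*Proof of Theorem 1(i).* Draw the block keys from $\mathcal N(0,v)$, where $v=(R-2)^2/(L+10\sqrt L)$. Use the score

$$\ell(y,c)=\log\frac{\varphi_1(y)}{\varphi_{1+v}(y+c)}.$$

Set $\tau'=\frac m2\log(1+v)$, $b=\log(100r/\delta)$ and $\theta=\tau'-2\sqrt{\tau'b}-2b-2$.

**The key is usually good.** By Chebyshev's inequality, the block keys have norm at most $R-2$ with probability at least $0.98$. For $c\sim\mathcal N(0,v)$ and $V=(\epsilon+c)/\sqrt{1+v}$,

$$\ell(\epsilon,c)=\tfrac12\log(1+v)+\tfrac12(V-\epsilon)(V+\epsilon).$$

The last term is distributed as $\sqrt s\,GG'$, where $s=v/(1+v)$ and $G,G'$ are independent standard Gaussians. Hence, for $0\le\lambda\le1$ and each block $I$,

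$$\mathbb E\exp\Big(\lambda\Big(\tau'-\sum_{i\in I}\ell(\epsilon_i,c_i)\Big)\Big)=(1-\lambda^2s)^{-m/2}\le(1-s)^{-\lambda^2m/2}=e^{\lambda^2\tau'}.$$

Take $\lambda=\min\{1,\sqrt{b/\tau'}\}$. Then the block score is below $\theta+2$ with probability at most $e^{-b}$, over keys and noise. By Markov's inequality and a union bound, (3) holds for all blocks with probability at least $0.99$. So the key is good with probability at least $0.97$.

**High scores are rare.** For every fixed $\zeta$,

$$\mathbb E_c\,e^{\ell(\zeta-c,c)}=\frac{(\varphi_1*\varphi_v)(\zeta)}{\varphi_{1+v}(\zeta)}=1.$$

Fix a sample of round $t$ in the ideal run, and condition on its $z$ and on the keys before $I_t$. Each $\zeta_i$ depends only on the keys preceding $i$. Integrating out the keys of $I_t$ from last to first thus gives $\mathbb Ee^{W_t}=1$. Hence $\mathbb P(W_t\ge\theta-1)\le e^{1-\theta}$.

Together with (7), this gives $\mathbb P(F)\le4rne^{-\theta}$. By (6), $\log n\ge\theta-O(\Lambda)$.

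**The threshold is close to $\tau$.** Let $v_0=R^2/L$ and $s_0=v_0/(1+v_0)$. Then $ms_0\le\min\{R^2,L,2\tau\}$ and $\log(v_0/v)\le8/R+10/\sqrt L$. Using $m\ge L/r-4$, we obtain

$$0\le\tau-\tau'\le2\log(1+v_0)+\frac{ms_0}{2}\log\frac{v_0}{v}\le O(\Lambda)+9\sqrt{2\tau}.$$

Since $b=O(\Lambda)$, it follows that $\theta\ge\tau-O(\Delta(\tau))$. $\square$

### A.4 Replicated policies

*Proof of Theorem 1(ii).* Let $\rho=(R-2)/\sqrt r$ and $\kappa=\rho/\sqrt m$. The hypothesis gives $\kappa^2\le2R^2/L\le2\log M$. Draw the block keys uniformly from $\{\pm\kappa\}$, and set

$$Y=\sqrt{2\log(1/\delta)},\qquad \ell(y,c)=\min\{cy,\kappa Y\}+\frac{\kappa^2}2,\qquad \theta=\frac{\rho^2}2-\rho Y-2.$$

Then $\theta\ge\tau-O(\Delta(\tau))$.

**Every key is good.** The block keys have norm $R-2$. Outside an event of probability $(m+1)\delta$, we have $c_i\epsilon_i\le\kappa Y$ for all $i\in I$ and $\sum_{i\in I}c_i\epsilon_i\ge-\rho Y$. This gives (3).

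**High scores are rare.** Fix the key and an intervention $a$. Let $\Gamma=\exp(\kappa Y+\kappa^2/2)\le M^{19}$. For $i\in I_t$, write $\ell_i=\ell(\zeta_i-c_i,c_i)$, and let $b_i$ be $c_ia_i$ clipped to $[-\log\Gamma,\log\Gamma]$. We always have $e^{\ell_i-b_i}\le\Gamma^2$.

Let $\mathcal F_i$ be generated by $x_0,\dots,x_i$. If $x_{i-1}$ is flat, then $\zeta_i=a_i+\epsilon_i$, and so

$$\mathbb E[e^{\ell_i}\mid\mathcal F_{i-1}]\le\min\{e^{c_ia_i},\Gamma\}\le e^{b_i}.$$

Let $V_i=1$ if $x_i$ is flat, and $V_i=\Gamma^2$ otherwise. Given $\mathcal F_{i-1}$, the value $x_i$ fails to be flat with probability at most $2\delta$. Thus, whether or not $x_{i-1}$ is flat,

$$\mathbb E[e^{\ell_i-b_i}V_i\mid\mathcal F_{i-1}]\le V_{i-1}+2\delta\Gamma^4\le V_{i-1}(1+2M^{-5}).$$

At the gate before the block, $\mathbb EV_i\le1+2M^{-5}$ as well. Iterating gives $\mathbb E\exp(W_t-\sum_ib_i)\le2$, and therefore

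$$\mathbb P_\epsilon(W_t\ge\theta-1)\le2\exp\Big(1-\theta+\sum_{i\in I_t}b_i\Big).$$

**Using replication.** Round $t$ of the ideal run has a single intervention $a$, which is independent of the keys in $I_t$. Given $a$, the $b_i$ are independent, symmetric and bounded by $\log\Gamma=O(\kappa\sqrt\Lambda)$. By Hoeffding's inequality, with probability at least $1-1/(100r)$ their sum is at most

$$b^*=\log\Gamma\cdot\sqrt{2m\log(100r)}=O\big(\sqrt{\tau\Lambda\log(2r)}\big).$$

Together with (7), this gives $\mathbb P(F)\le0.01+7rne^{b^*-\theta}$. By (6), $\log n\ge\theta-b^*-O(\Lambda)$. $\square$

## B Proofs for the Upper Bounds

*Proof of Lemma 3.* Clipping cannot increase the error, so we ignore it. Let $\phi_s=k(X_s,\cdot)$ and $\Sigma=\sum_s\phi_s\otimes\phi_s$. Then $\hat f-f=g-b$, where

$$g=(\Sigma+\lambda)^{-1}\sum_s\epsilon_s\phi_s,\qquad b=\lambda(\Sigma+\lambda)^{-1}f.$$

Given the inputs, $g(x)$ is a centered Gaussian with variance at most $\|\Sigma(\Sigma+\lambda)^{-2}\|\le1/(4\lambda)$. So $|g(x)|>\eta/2$ has probability at most $2e^{-\lambda\eta^2/2}=2/n$.

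For the bias, draw one more input $X_{n+1}$, and define $\Sigma'$ and $b'$ from all $n+1$ inputs. The Sherman–Morrison formula and $\lambda\ge1$ give $|b(X_{n+1})|\le2|b'(X_{n+1})|$. By exchangeability,

$$\mathbb E\,b'(X_{n+1})^2=\frac{\mathbb E\langle b',\Sigma'b'\rangle}{n+1}\le\frac{\lambda\beta^2}{4(n+1)}.$$

So $|b(X_{n+1})|>\eta/2$ has probability at most $4\lambda\beta^2/(\eta^2n)$. Adding the two bounds proves the lemma. $\square$

*Proof of Lemma 4.* Write $U=U_i$. Under both laws, $z_{\mathrm{an}(i)\cap S}$ has the same distribution and is independent of $z_U$. It therefore suffices to compare the laws of $z_U$, and we may assume $m=|U|\ge1$.

In the replicated case, the log-likelihood ratio at $z_U=a_U+\epsilon$ is $\|a_U\|^2/2+\langle a_U,\epsilon\rangle$. It exceeds $\tau+2\sqrt{\tau u}$ with probability at most $e^{-u}$, which proves the claim.

In the pooled case, shrink $a_U$ radially to a vector $a'$ whose norm $\rho$ is the largest multiple of $e^{-u}$ not exceeding $\|a_U\|$. This changes probabilities by at most $e^{-u}$. Since $a\in\mathcal A$, the algorithm selects the pair $(i,\rho)$ with probability at least $1/(2pRe^u)$. Let $g_\rho$ be the density of $z_U$ given this selection.

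Put $v=\rho^2/m$ and $s=v/(1+v)$, so that $ms\le2C(m,\rho)\le2\tau$. At $z_U=a'+\epsilon$,

$$\log\frac{\varphi_1(z_U-a')}{\varphi_{1+v}(z_U)}=C(m,\rho)+\frac{\langle a',\epsilon\rangle}{1+v}+\frac s2\big(m-\|\epsilon\|^2\big).$$

The second term is Gaussian with variance at most $2\tau$. For the third, we use $\mathbb P(\|\epsilon\|^2\le m-2\sqrt{mu})\le e^{-u}$ [9]. Thus the right side is at most $\tau+4\sqrt{\tau u}$, except with probability $2e^{-u}$.

The set $\{g_\rho<e^{-u}\varphi_{1+v}\}$ has probability at most $e^{-u}$ under $g_\rho$. It is rotation invariant, so it has the same probability under $\mathcal N(a',I)$. Outside these exceptional events,

$$\varphi_1(z_U-a')\le e^{\tau+4\sqrt{\tau u}+u}g_\rho(z_U).$$

Integrating over $E$ and dividing by the selection probability proves the lemma. $\square$

*Proof of Theorem 2.* Run Algorithm 1 with the stated $\tau$ and the least $n\ge3$ such that

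$$\frac n{\log n}\ge120\,p^3R\beta^2\eta^{-6}e^{\tau+4\sqrt{\tau u}+2u}.$$

Then $\log n\le\tau+O(\Delta(\tau))$. Every round commits at least one node, so there are at most $p^2$ fits. By Lemma 3 and Markov's inequality, with probability at least $2/3$ each fit satisfies

$$Q(|\hat f_i-f_i|>\eta)\le\frac{30p^2\beta^2\log n}{\eta^4n},$$

where $Q$ is the law of its round. We work on this event. Whenever Lemma 4 applies to $a$ and $i$, it gives

$$\mathrm P^a\big(|\hat f_i-f_i|>\eta\big)\le\eta^2,\qquad\text{and hence}\qquad \mathbb E^a(\hat f_i-f_i)^2\le5\beta^2\eta^2.\tag{8}$$

**Accuracy.** Suppose (8) holds for $i$ and all its ancestors. The Kullback–Leibler divergence between the true and fitted laws of $x_{\mathrm{an}(i)}$ is

$$\tfrac12\sum_{j\in\mathrm{an}(i)}\mathbb E^a(\hat f_j-f_j)^2\le\tfrac52p\beta^2\eta^2.$$

Let $\hat\mu$ denote the mean in the fitted model. By Pinsker's inequality and $|\hat f_i|\le\beta$,

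$$|\hat\mu_i(a)-\mu_i(a)|\le\sqrt5\,\beta\eta+\sqrt{5p}\,\beta^2\eta\le\frac{\gamma}{2\sqrt p}.\tag{9}$$

**Feasibility.** We show by induction over the commitments that $\hat a\in\mathcal A$ and that (8) and (9) hold at $\hat a$ for all committed nodes. When $i$ is committed, Lemma 4 applies to the current $\hat a$. This gives (8) and then (9) for $i$. Later commitments do not change $\hat a_{\mathrm{an}(i)}$, so both bounds persist.

Each committed node thus has true mean within $\gamma/(2\sqrt p)$ of its target. Extend the committed coordinates in topological order so that all remaining means are matched exactly. The extension is $\gamma$-matching, so it lies in $\mathcal A$ by the margin assumption. Hence $\hat a\in\mathcal A$.

**Number of rounds.** Let $S_t$ be the committed set after round $t$, and suppose $S_r\ne[p]$. Choose $j\notin S_r$ with $\mathrm{an}(j)\subseteq S_r$. For each $t\le r$, choose a topologically first node $i_t$ of $(\mathrm{an}(j)\cup\{j\})\setminus S_t$.

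In round $t$, this node was refused although its ancestors were committed. So the cost of $\hat a$ on $\mathrm{an}(i_t)\setminus S_{t-1}$ exceeds $\tau$. These $r$ sets lie in the disjoint sets $\mathrm{an}(j)\cap(S_t\setminus S_{t-1})$.

As a function of $(m,\rho^2)$, the capacity $C(m,\rho)$ is nonnegative, concave and homogeneous of degree one. It is therefore superadditive and increasing. So the $r$ costs sum to at most $C(q,R)$ in the pooled case, and to at most $R^2/2$ in the replicated case. Either bound equals $r\tau$, a contradiction. This proves (i) and (ii).

**One round without a margin.** For (iii), run only steps 1 and 2 of the first pooled round. Lemma 4 applies to every $a\in\mathcal A$ and every $i$. By (9), $\|\hat\mu(a)-\mu(a)\|\le\gamma/2$ throughout $\mathcal A$. Return a minimizer of the continuous function $\|\hat\mu(a)-\mu^*\|$ over $\mathcal A$. $\square$

## C Proof of the Lower Bound without a Margin

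The idea is to let an undetectably small parameter determine the optimal intervention through a chaotic recursion. Constants in this section may depend on $v$ and $\varrho$.

We use the coding theorem with an input constraint [7] in the following form. Suppose a finitely supported input law has second moment below $v'$ and mutual information above $\varrho'$ across the unit Gaussian channel. Then there is $\alpha>0$ such that, for all large $m$, there are $N=\lceil e^{\varrho'm}\rceil$ codewords $c^J\in\mathbb R^m$ with entries in that support, and disjoint Borel sets $D_J$, satisfying

$$\|c^J\|^2\le v'm,\qquad \mathbb P(c^J+\epsilon\notin D_J)\le e^{-\alpha m}.$$

*Proof of Theorem 3.* Choose $v'<v$ and $\varrho<\varrho'<\frac12\log(1+v')$. Mutual information is lower semicontinuous. So truncating and rounding a Gaussian gives a suitable input law on $(2\pi/\omega)\mathbb Z\cap[-A,A]$, for some constants $\omega\ge2$ and $A\ge1$.

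Let $k=\lceil2\varrho'p/\log p\rceil$ and $I=\{k+3,\dots,p-1\}$. Take a code of length $m=|I|=(1-o(1))p$, indexed by $I$, and extend its codewords by zeros.

**The models.** Let $\mu^*=0$. Model $J$ has the mechanisms

$$f_1=0,\qquad f_2=\vartheta_J\,\mathrm{sign}(x_1),\qquad f_3=-\mathrm{sign}(x_1x_2),$$

$$f_{i+1}=-p\,e^{\omega^2/2}\sin(\omega z_i)\quad(3\le i\le p-2),\qquad f_p=-(2R+1)\,\mathbf 1\{z_I\notin D_J\}.$$

For $3\le i\le p-1$, the quantity $z_i=x_i-f_i(x)$ is a function of $x_1,\dots,x_i$ that does not depend on $J$. We can therefore use rank-one kernels at the nodes $i<p$, and

$$k_p(x,x')=\tfrac12+\tfrac12\sum_J\mathbf 1\{z_I\in D_J\}\,\mathbf 1\{z'_I\in D_J\}.$$

With $\vartheta_J$ as chosen next, all norms are at most $p^2$ for large $p$.

**The optimum is feasible.** The optimal intervention satisfies

$$a^*_1=a^*_2=0,\qquad a^*_3=2\Phi(\vartheta_J)-1,\qquad a^*_{i+1}=p\sin(\omega a^*_i)\quad(3\le i\le p-2),$$

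where $\Phi$ is the standard Gaussian distribution function. We solve this recursion backwards, setting

$$a^*_{p-1}=c^J_{p-1},\qquad a^*_i=c^J_i+\omega^{-1}\arcsin(a^*_{i+1}/p).$$

Then $|a^*_i-c_i^J|\le|a^*_{i+1}|/p$ and $|a_i^*|\le2A$. Since $c_i^J=0$ for $3\le i\le k+2$, we get $|a^*_3|\le2Ap^{-k}$. This value of $a_3^*$ defines $\vartheta_J$, and $|\vartheta_J|=O(e^{-2\varrho'p})$.

The first $p-1$ coordinates of $a^*$ are within distance $2A/\sqrt p\le1$ of $c^J$. By (4), for large $p$,

$$0\le a^*_p=(2R+1)\,\mathbb P(a^*_I+\epsilon\notin D_J)\le1.$$

Hence $\|a^*\|\le\sqrt{v'p}+2\le R$.

**The index is hard to find.** If $\hat a\in\mathcal A$ is $\frac14$-matching in model $J$, then

$$(2R+1)\,\mathbb P(\hat a_I+\epsilon\notin D_J)\le R+\tfrac14.$$

So $\mathbb P(\hat a_I+\epsilon\in D_J)\ge\frac12$. For a given $\hat a$, this holds for at most two indices $J$.

Compare model $J$ with the null model that has $f_2=0$ and $f_p=-(2R+1)$. Couple $(x_1,x_2)$ optimally and use the same $z_3,\dots,z_p$. A sample from intervention $a$ then differs between the two models with probability at most $|\vartheta_J|+\mathbb P(a_I+\epsilon\in D_J)$.

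Sum this bound over the $T$ samples of the null run and average over $J$. Since the sets $D_J$ are disjoint, the average success probability is at most

$$\frac2N+T\Big(O(e^{-2\varrho'p})+\frac1N\Big).$$

This is at least $2/3$ only if $T=\Omega(N)=e^{(\varrho'-o(1))p}$, which exceeds $e^{\varrho p}$ for large $p$. $\square$

## D Related Works

**Causal mean matching.** Zhang, Squires and Uhler [2] introduced the problem and count interventions when each one yields unlimited data. Their upstream search fixes the current source nodes in each step. Algorithm 1 extends this idea by using a fitted model to pass through many layers in one round. The finite-sample formulation with a norm constraint, and the suggestion to use kernels, are from [1].

**Kernel methods for sequential decisions.** Sussex et al. [4] bound the regret of causal Bayesian optimization with kernel mechanisms. Kakade et al. [5] do so for control with kernel dynamics and Gaussian noise. Both allow an update after every sample or episode. The use of Gaussian noise to keep errors from compounding, as in (9), also appears in [5]. For a single unknown kernel function, $O(\log\log T)$ batches give near-optimal regret over $T$ samples [6]. Theorem 1 shows that mean matching on a path of scalar mechanisms can require far more rounds.

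**Limited adaptivity.** The closest lower bound we know is that of Huang et al. [3]. For linear Markov decision processes with horizon $H$, dimension $d$ and $N$ trajectories per deployment, they show that $\Omega(H/\lceil\log_d(NH)\rceil)$ deployments are necessary. Under a reachability assumption, they give an algorithm with $\Theta(H)$ deployments. Our lower bounds share their principle that each round advances a frontier by a limited distance. The additions here are its realization with smooth scalar mechanisms, additive shifts and Gaussian noise, and matching leading constants for the two protocols.

**Technical tools.** Thresholding the information density, as in Section A.3 and Lemma 4, is classical in channel coding [7, 13]. The principle that a change of measure costs the exponential of a divergence is made precise in [12]. The exchangeability argument in Lemma 3 follows [10], and kernel ridge regression under covariate shift is studied in [11].
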